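# Volume Growth and the Order of Uniform Euclidean Observers for Velocity Bias and State on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers for state and velocity bias on a matrix Lie group can be made globally exponentially convergent by running them in Euclidean space, but their constants generally depend on how far the trajectory travels. We determine when another embedding removes this dependence. The group is connected and of dimension $d$, the state is measured, and bounds on the velocity and the bias are known. An observer is *uniform* if its estimate is read from its Euclidean state alone, and if its convergence, its gain from small disturbances and the sensitivity of its read-out are bounded independently of the trajectory. Noise and estimation error are measured in the left-invariant distance. We prove that a uniform observer exists if and only if the group has polynomial volume growth. If the degree of growth is $Q$, the least order is exactly $Q+1$ when $Q\ge 2d$, and is $2d$ or $2d+1$ otherwise. On groups of exponential growth, the best constant of an observer with $N\ge 2d+1$ states on a ball of radius $r$ grows like $e^{\Theta(r/N)}$.

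## I. Introduction

Let $G\subset \mathrm{GL}(n)$ be a connected matrix Lie group with Lie algebra $\mathfrak g$. We study the system

$$\dot g=g\xi,\qquad \xi_{\rm m}=\xi+b, \tag{1}$$

in which $g$ and $\xi_{\rm m}$ are measured and the constant $b\in\mathfrak g$ is unknown. Chang [1] embeds $G$ in $\mathbb R^{n\times n}$ by $A=Fg$ or $A=g^{-1}F$, with $F$ known and invertible, and obtains continuous observers that converge globally and exponentially. He assumes that

$$L_g\le\sigma_{\min}(g(t))\le\sigma_{\max}(g(t))\le U_g\quad\text{for all }t\ge0, \tag{2}$$

and the constants in his proofs depend on $L_g$ and $U_g$. We ask whether this dependence belongs to the particular embedding or to Euclidean space itself. When a better embedding removes it, we ask how many states are needed.

The closest results are as follows. The observers of [2] evolve on $G\times\mathfrak g$ and are locally exponentially stable. Shanbhag and Chang [3] remove the need to know the velocity and bias bounds in [1], but they keep (2). The position bound is relaxed for the rigid body in [4], by an argument specific to that system. We know of no earlier work that decides the question for general groups or relates observer order to volume growth.

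The answer is that Euclidean space suffices exactly for groups of polynomial growth. On many of them, including the Galilean group, the embedding cannot be linear. The number of states can also far exceed the number of matrix entries: for the $n\times n$ unitriangular group with $n\ge5$ it is exactly $(n^3-n)/6+1$. On $\mathrm{SL}(n)$ every Euclidean observer, in the sense defined below, pays a power of $U_g/L_g$, and the best exponent is of order $1/N$.

Several ideas are borrowed. Sums over scales go back to Assouad [5]. The Lovász local lemma was used for related embeddings in [6]–[8], and [8] embeds graphs of growth degree $Q$ in dimension $O(Q)$. We need dimension $Q+1$ and give a full proof. Quantitative general position is in the spirit of [9], and uniform normal frames on the Heisenberg group appear in [10]. The use of Pansu's theorem to exclude embeddings follows Semmes [11]. Our Lyapunov function uses the cross term of [1], and saturating a high-gain estimate is the device of [12].

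Section II states the results, Section III applies them to specific groups, and Section IV concludes. The longer proofs are in the Appendix.

## II. Main Results

Let $d=\dim G\ge1$. Identify $\mathfrak g$, with the Frobenius norm $\|\cdot\|$, with $\mathbb R^d$. Let $\rho$ be the corresponding left-invariant Riemannian distance, $B(g,r)$ a closed ball, and $\mu(r)$ its volume. For a smooth map $\phi$ on $G$, put $D\phi(g)\xi=\frac{d}{dt}\phi(ge^{t\xi})|_{t=0}$. Higher derivatives are iterates of $D$. A set is *$r$-separated* if its points are at mutual distance at least $r$.

By theorems of Guivarc'h and Jenkins [13], [14], there are two cases.

- If every $\mathrm{ad}_\xi$ has purely imaginary spectrum, then $\mu(r)$ is comparable to $r^Q$ for $r\ge1$, for an integer $Q\ge0$. The group has *polynomial growth of degree $Q$*.
- Otherwise $\mu(r)$ lies between two increasing exponentials for $r\ge1$. The group has *exponential growth*.

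### A. Uniform observers

**Assumption II.1.** The velocity is measurable, and $\|\xi(t)\|\le B_\xi$ and $\|b\|\le B_b$ for known $B_\xi,B_b>0$.

Put $\mathcal B=\{b:\|b\|\le B_b\}$, write $x=(g,b)$, and let $\operatorname{dist}(x,x')=\rho(g,g')+\|b-b'\|$. Fix a rate $a>0$. An observer of order $N$ is a system

$$\dot z=f(z,y,u)+w,\qquad \hat x=h(z),\qquad z\in\mathbb R^N,$$

with $f$ locally Lipschitz and $h:\mathbb R^N\to G\times\mathcal B$. The measurable signals $y\in G$ and $u\in\mathfrak g$ are readings of $g$ and $\xi_{\rm m}$, and $w$ is a disturbance such as round-off. Their total error is

$$\nu(t)=\rho(y,g)+\|u-\xi_{\rm m}\|+|w|.$$

**Definition II.2.** The observer *has constant $\kappa\ge1$ on $\Omega\subset G$* if there is a map $T:\Omega\times\mathcal B\to\mathbb R^N$ with the following properties.

**(U1)** For every trajectory in $\Omega$ satisfying Assumption II.1, every $z(0)$, and all signals with $\sup\nu\le1/\kappa$,
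$$|z(t)-T(x(t))|\le\kappa e^{-at}|z(0)-T(x(0))|+\kappa\sup\nu\qquad(t\ge0).$$

**(U2)** $\operatorname{dist}(h(z),x)\le\kappa|z-T(x)|$ whenever $|z-T(x)|\le1/\kappa$.

The observer is *uniform* if it has a finite constant on $\Omega=G$.

For $\nu=0$ and $T(g,b)=(Fg,b)$, (U1) has the form of the main estimate in [1]. Property (U2) converts that estimate into one for $(g,b)$, in a distance that does not depend on the reference frame. Like the polar projection in [1], $h$ may be discontinuous away from the image of $T$. No regularity is assumed of $T$.

Below, $C$ denotes constants that depend only on $G,N,a,B_\xi,B_b$ unless stated otherwise, and $k$ denotes absolute constants. Both may change from line to line.

### B. Existence and order

**Theorem II.3.** Under Assumption II.1, a uniform observer exists if and only if $G$ has polynomial growth. If the degree is $Q$, the least order $N_*$ of a uniform observer satisfies

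$$N_*=Q+1\ \text{ if } Q\ge2d,\qquad\quad N_*\in\{2d,\,2d+1\}\ \text{ if } Q<2d.$$

*Proof.* See Appendix C. ∎

**Theorem II.4.** Let $G$ have exponential growth. Under Assumption II.1, let $\kappa_N(r)$ be the infimum of the constants on $B(I,r)$ of all observers of order $N$. There are $c_1,c_2>0$, depending only on $G$, such that

$$C^{-1}e^{c_1r/N}\le\kappa_N(r)\le Ce^{c_2r/N}$$

for all $N\ge2d+1$ and $r\ge1$.

*Proof.* See Appendix D. ∎

### C. The observer

The following maps take the place of $g\mapsto Fg$.

**Lemma II.5.** Let $N\ge2d+1$, and suppose that either

1. $G$ has polynomial growth of degree $Q<N$ and $R=\infty$, or
2. $G$ is arbitrary and $1\le R<\infty$.

Then there are $\theta\in(0,1]$ and smooth maps $\iota:G\to\mathbb R^N$ and $S:G\to\mathbb R^{N\times d}$ such that, with $J=D\iota$,

$$|\iota(g)-\iota(g')|\ge\theta\min\{1,\rho(g,g')\}\quad\text{if }\rho(g,g')\le R, \tag{3}$$

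$$|J\xi|\ge\theta\|\xi\|,\qquad S^TS=I,\qquad S^TJ=0. \tag{4}$$

The map $J$ and its first two derivatives are bounded by $C$, and the first two derivatives of $S$ are bounded by $C\theta^{-k}$. In case 2, $\theta\ge C^{-1}e^{-cR/N}$, where $c$ depends only on $G$.

*Proof.* See Appendix A. ∎

We store the bias in directions normal to $\iota(G)$. For a small $\varepsilon>0$, put

$$T(g,b)=\iota(g)+\varepsilon S(g)b,\qquad \Pi=I-SS^T,\qquad \mathcal A=SJ^T-JS^T-\Pi.$$

Let $\operatorname{sat}:\mathfrak g\to\mathfrak g$ be smooth, compactly supported and equal to the identity on $\mathcal B$. The observer is

$$
\begin{aligned}
f(z,y,u)&=Ju+\varepsilon^{-1}\mathcal A(z-\iota)+\varepsilon\,[DS\,(u-\beta)]\,\beta,\\
\beta&=\operatorname{sat}\big(\varepsilon^{-1}S^T(z-\iota)\big),
\end{aligned} \tag{5}
$$

with $\iota,J,S,DS,\mathcal A$ evaluated at $y$.

**Proposition II.6.** Under Assumption II.1 and the hypotheses of Lemma II.5, there are $\varepsilon>0$ and $\kappa\le C\theta^{-k}$ for which (5) satisfies (U1) on all of $G$. On each closed set $\Omega$ of diameter at most $R$, (U2) holds when $h(z)$ is a point of $\Omega\times\mathcal B$ whose image under $T$ is nearest to $z$.

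*Proof.* See Appendix B. ∎

### D. Variants

With $d$ more states, the bounds in Assumption II.1 need not be known.

**Corollary II.7.** Let $G$ have polynomial growth, and take $\iota$ from case 1 of Lemma II.5. For any $k_P,k_I>0$, consider

$$\dot z=J(g)(\xi_{\rm m}-\bar b)+k_P(\iota(g)-z),\qquad \dot{\bar b}=k_IJ(g)^T(z-\iota(g)).$$

Along every trajectory with bounded velocity, $(z-\iota(g),\bar b-b)$ converges to zero globally and exponentially. The constants depend only on $\iota$, the gains and $\sup\|\xi\|$.

*Proof.* The errors $E=z-\iota(g)$ and $e=\bar b-b$ obey $\dot E=-Je-k_PE$ and $\dot e=k_IJ^TE$. The function $V=|E|^2+\|e\|^2/k_I+2\alpha\langle E,Je\rangle$ satisfies

$$\dot V\le-2k_P|E|^2-2\alpha\theta^2\|e\|^2+\alpha C'(|E|^2+|E|\|e\|),$$

where $C'$ depends only on the stated data. For small $\alpha>0$, both $V$ and $-\dot V$ are uniformly positive definite. ∎

For $\iota(g)=Fg$ these equations are the observer of [3]. The new embedding dispenses with (2).

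**Remark II.8.** The necessity of polynomial growth, and the bound $N\ge Q$, do not rest on the existence of $T$. Start any observer from a fixed state, and the plant from $(I,0)$. Suppose that along all admissible motions $|\dot z|\le L$, and that every $z'$ within $1/L$ of $z(t)$ is read out within distance $1$ of $g(t)$. Steering to the points of a maximal $3$-separated subset of $B(I,B_\xi t)$ then gives $1/L$-separated observer states in a ball of radius $Lt$. Hence $\mu(B_\xi t)=O(t^N)$.

**Remark II.9.** It matters that the estimate is read from $z$ alone. If $h$ may also use $y$, take $R=2$ in case 2 and search for the nearest point over $B(y,1)\times\mathcal B$. Proposition II.6 then gives trajectory-independent constants with $2d+1$ states on every $G$.

It also matters that the error in (U1) is Euclidean. One variant in [1] has trajectory-independent bounds for the relative error $I-A^{-1}\bar A$, which in general is not uniformly comparable to $A-\bar A$.

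## III. Example: Application to Familiar Matrix Groups

We first identify the groups on which the embedding of [1] can be uniform. By inequality (10) of the Appendix, the map $T$ of a uniform observer must be Lipschitz.

**Proposition III.1.** The map $g\mapsto Fg$ is Lipschitz for $\rho$ if and only if $G$ is conjugate to a group of block matrices $\begin{bmatrix}O&X\\0&I\end{bmatrix}$ with $O$ orthogonal. In that case $\mathfrak g$ contains no Heisenberg subalgebra.

*Proof.* The map is Lipschitz exactly when $\sup_g\|g\xi\|<\infty$ for every $\xi\in\mathfrak g$. The block form gives this bound. Conversely, let $W$ be the span of the ranges of all $\xi\in\mathfrak g$. The connected group $G$ preserves $W$ and acts trivially on $\mathbb R^n/W$. Its action on $W$ is bounded, so it preserves an inner product on $W$.

Write elements of $\mathfrak g$ as pairs $(\omega,v)$ with $\omega$ skew. Suppose that $(\omega_3,v_3)=[(\omega_1,v_1),(\omega_2,v_2)]$ commutes with both factors. Then $\|\omega_3\|^2=-\langle\omega_2,[\omega_1,\omega_3]\rangle=0$. Hence $\omega_1v_3=\omega_2v_3=0$, and $\|v_3\|^2=\langle v_3,\omega_1v_2-\omega_2v_1\rangle=0$. ∎

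Applying this to the representation $g\mapsto g^{-T}$ covers the embedding $g^{-1}F$. The Galilean algebra and the strictly upper triangular algebra with $n\ge3$ contain Heisenberg subalgebras. For their groups, no faithful representation makes either linear embedding uniform, although uniform observers exist.

A simply connected nilpotent group has $Q=\sum_{i\ge1}\dim\mathfrak g_i$, where $\mathfrak g_1=\mathfrak g$ and $\mathfrak g_{i+1}=[\mathfrak g,\mathfrak g_i]$ [13]. Passing to a closed cocompact subgroup does not change $Q$. Theorem II.3 therefore gives the following table.

| Group | $d$ | $Q$ | Order in [1] | $N_*$ |
|---|---|---|---|---|
| $\mathrm{SE}(3)$ | 6 | 3 | 22 | 12 or 13 |
| Galilean group | 10 | 10 | 35 | 20 or 21 |
| Unitriangular, $n\ge5$ | $\frac{n(n-1)}2$ | $\frac{n^3-n}6$ | $n^2+d$ | $\frac{n^3-n}6+1$ |
| $\mathrm{SL}(n)$, $n\ge2$ | $n^2-1$ | exponential | $2n^2-1$ | none exists |

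For the unitriangular group with $n\ge9$, the $n^2+d$ states used in [1] are too few for any uniform observer.

Now let $G=\mathrm{SL}(n)$, which for $n=3$ is the homography group, and put $\chi=U_g/L_g$. The set $\{\sigma_{\max}/\sigma_{\min}\le\chi\}$ contains $B(I,\frac12\log\chi)$. By the polar decomposition, it lies in $B(I,C+\sqrt n\log\chi)$. Theorem II.4 shows that the best constant on this set grows like $\chi^{\Theta(1/N)}$ for $N\ge2d+1$. Extra states make the exponent as small as desired, but never zero.

## IV. Conclusion

Under known velocity and bias bounds, the Euclidean embedding method yields trajectory-independent constants exactly on the connected matrix groups of polynomial growth. The least order is $Q+1$ when $Q\ge2d$. When $Q<2d$, we leave a gap of one state. Our embeddings are obtained probabilistically, and closed-form ones would be useful for implementation.

## Appendix

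We use the local lemma [15] in the following form. Suppose that finitely many events are determined by independent random variables. If each has probability at most $\pi$ and shares variables with at most $\Delta$ others, and $e\pi(\Delta+1)\le1$, then some outcome avoids them all.

### A. Proof of Lemma II.5

Let $\Lambda$ be a maximal $1$-separated subset of $G$. Fix a smooth $\psi:G\to[0,1]$ that equals $1$ on $B(I,2)$ and vanishes outside $B(I,3)$.

**Step 1: large scales.** We find a smooth $\Phi:G\to\mathbb R^N$, with derivatives of orders one to three bounded by $C$, and a number $m\ge1$ such that

$$\#\{p\in\Lambda\cap B(g,2R+10):|\Phi(p)-z|\le1\}\le m\quad\text{for all }g,z. \tag{6}$$

In case 2, take $\Phi=0$ and $m=Ce^{cR}$.

In case 1, comparison of volumes shows that an $r$-separated subset of a ball of radius $r'\ge r\ge1/4$ has at most $C(r'/r)^Q$ points. Fix $H\in(Q/N,1)$, put $\gamma=HN-Q$, and fix an integer $K$ with $K\gamma>HN$. Let $M\ge2$ be a power of two, to be chosen, and put $\eta=M^{-\gamma/N}$. Until $M$ is chosen, constants do not depend on it.

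For $s=1,2,4,\dots$, let $\Gamma_s$ be a maximal $s/4$-separated subset of $G$. For $p\in\Gamma_s$, let $\phi_{s,p}:G\to[0,1]$ be $4/s$-Lipschitz, equal to $1$ on $B(p,s/4)$ and zero outside $B(p,s/2)$.

Fix a finite set $\Lambda'\subset\Lambda$ and a power $r_0$ of $M$ exceeding its diameter. For powers $r\le r_0$ of $M$, put

$$\Phi_r=\sum_{r\le s<r_0}s^H\sum_{p\in\Gamma_s}\phi_{s,p}\,v_{s,p},\qquad v_{s,p}\in\mathbb R^N,\quad|v_{s,p}|\le1.$$

At each scale the supports have bounded overlap. Thus, for any choice of the vectors and with $\bar r=Mr$,

$$\operatorname{Lip}\Phi_r\le Cr^{H-1},\qquad|\Phi_r-\Phi_{\bar r}|\le C\bar r^H. \tag{7}$$

Let $\Lambda_r$ be a maximal $r$-separated subset of $\Lambda'$. By downward induction on $r$, we choose the vectors so that the following holds.

$(*_r)$ For each $q\in\Lambda_r$, fewer than $K$ other points $q'\in\Lambda_r$ satisfy $|\Phi_r(q')-\Phi_r(q)|\le\eta r^H$.

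This is trivial for $r=r_0$. Assume $(*_{\bar r})$. A ball of radius $C\bar r^H$ in $\mathbb R^N$ is covered by $C\eta^{-N}$ sets of diameter $\eta\bar r^H$, and each of these contains the $\Phi_{\bar r}$-images of at most $K$ points of $\Lambda_{\bar r}$. Every point of $\Lambda_r$ is within $\bar r$ of $\Lambda_{\bar r}$. By (7) and the packing bound, for each fixed $C'$ there is $C$ such that

$$\#\{q'\in\Lambda_r:|\Phi_{\bar r}(q')-\Phi_{\bar r}(q)|\le C'\bar r^H\}\le C\eta^{-N}M^Q=CM^{HN}. \tag{8}$$

Choose the $v_{s,p}$ with $r\le s<\bar r$ independently and uniformly in the unit ball. Let $\mathcal E_q$ be the event that $(*_r)$ fails at $q$. By (7), the offending points lie in a nonrandom set $Y_q$ of the form (8).

Take distinct points $q_0=q,q_1,\dots,q_K$ of $Y_q$, and put

$$t_i=\min\{\bar r/2,\ \min_{j<i}\rho(q_i,q_j)\}\ge r.$$

Let $s$ be the largest power of two not exceeding $t_i$, and take $p\in\Gamma_s$ within $s/4$ of $q_i$. Then $\phi_{s,p}(q_i)=1$, while $\phi_{s,p}(q_j)=0$ for $j<i$. Conditionally on all variables except $v_{s,p}$, the point $q_i$ offends with probability at most $C\eta^N(r/t_i)^{HN}$. Hence all $K$ points offend with probability at most the product of these bounds.

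For fixed $q_0,\dots,q_{i-1}$, we use (8) for the points with $t_i=\bar r/2$ and dyadic annuli for the others:

$$\sum_{q_i}(r/t_i)^{HN}\le CM^{HN}(2/M)^{HN}+CK\sum_{l\ge0}2^{lQ-lHN}\le C.$$

Summing over $q_K,\dots,q_1$ in turn gives $\Pr(\mathcal E_q)\le C\eta^{NK}=CM^{-\gamma K}$.

The event $\mathcal E_q$ involves only those $v_{s,p}$ for which $\phi_{s,p}$ is nonzero somewhere on $Y_q$. If $\mathcal E_q$ and $\mathcal E_{q'}$ share a variable, then $Y_q$ and $Y_{q'}$ come within $\bar r$ of each other, so $|\Phi_{\bar r}(q)-\Phi_{\bar r}(q')|\le C\bar r^H$. By (8), this occurs for at most $CM^{HN}$ points $q'$. Since $\gamma K>HN$, the local lemma gives $(*_r)$ for a large $M$ that is independent of $r$ and $\Lambda'$.

Now fix $M$ and exhaust $\Lambda$ by finite sets. After normalizing at one point, a subsequence of the maps $\Phi_1$ converges pointwise to a Lipschitz map $\Phi^0:\Lambda\to\mathbb R^N$. By $(*_1)$, it sends at most $K$ points into any open ball of radius $\eta/2$. Put

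$$\Phi(g)=\frac{\sum_{p\in\Lambda}\psi(p^{-1}g)\Phi^0(p)}{\sum_{p\in\Lambda}\psi(p^{-1}g)}.$$

The denominator is at least $1$, and the values $\Phi^0(p)$ that contribute near any $g$ differ by at most $C$. So $\Phi$ has the required derivative bounds and is within $C$ of $\Phi^0$ on $\Lambda$. Thus (6) holds with $m\le C$.

**Step 2: small scales.** Put $\Psi(g)=\psi(g)(1,g)\in\mathbb R^{1+n^2}$. For $g\in B(I,1)$, the derivative $D\Psi(g)$ is injective, and $\Psi(g')=\Psi(g)$ forces $g'=g$. By compactness, for such $g$ and all $g'\in G$,

$$|D\Psi(g)\xi|\ge C^{-1}\|\xi\|,\qquad|\Psi(g)-\Psi(g')|\ge C^{-1}\min\{1,\rho(g,g')\}.$$

Define

$$\iota(g)=\Phi(g)+\sum_{p\in\Lambda}V_p\Psi(p^{-1}g),$$

where the $V_p$ are independent and uniform in the unit ball of $\mathbb R^{N\times(1+n^2)}$. For every outcome, $|\iota-\Phi|$ and the derivatives of $\iota$ of orders one to three are at most $C$. Also,

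$$\Pr(|V_pv-z|\le t)\le C(t/|v|)^N\qquad(v\ne0). \tag{9}$$

Fix a linear isometry $J_0:\mathfrak g\to\mathbb R^N$ and a small $\delta>0$. By Taylor's formula there is a constant $c_0>0$ with the following property: if $|J(g)\xi|\ge\delta\|\xi\|$ for all $\xi$, then $|\iota(g)-\iota(g')|\ge\delta\rho(g,g')/2$ whenever $\rho(g,g')\le c_0\delta$.

Put $\theta=\delta^{2d+2}$. Let $\mathcal F_p$ be the event that, for some $g\in B(p,1)$, one of the following occurs:

- (a) $|(J(g)+\lambda J_0)\xi|<\delta$ for some unit vector $\xi$ and some $\lambda\ge0$;
- (b) $|\iota(g)-\iota(g')|<\theta$ for some $g'$ with $c_0\delta\le\rho(g,g')\le R$.

In (a), only $\lambda\le C$ can occur. The triples $(g,\xi,\lambda)$ therefore have a $\delta$-net of $C\delta^{-2d}$ points, and (a) implies the same inequality with $C\delta$ at a net point. Conditioning on all variables except $V_p$ and using (9), we see that (a) has probability at most $C\delta^{N-2d}$.

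In (b), necessarily $|\Phi(g')-\Phi(p)|\le C$. By (6), the possible $g'$ lie in $Cm$ unit balls, so the possible pairs $(g,g')$ have a $\theta$-net of $Cm\theta^{-2d}$ points. By (9), the probability of (b) is at most

$$Cm\,\theta^{-2d}(\theta/\delta)^N\le Cm\,\delta^{N-2d},$$

where we used $(2d+1)(N-2d)\ge N$.

The event $\mathcal F_p$ involves only those $V_q$ with $\rho(p,q)\le R+4$ and $|\Phi(q)-\Phi(p)|\le C$. By (6), it shares variables with at most $Cm$ other events. Take $\delta=C^{-1}m^{-2/(N-2d)}$ with $C$ large. The local lemma then avoids any finite family of the $\mathcal F_p$. These events are open in the compact product of the balls, so one outcome avoids them all.

For that outcome, (3) holds. In case 2, the stated bound on $\theta$ follows from $m=Ce^{cR}$ and $N-2d\ge N/(2d+1)$.

For $\tau\in[0,1]$, put $J_\tau=\tau J+(1-\tau)J_0$. Since (a) never occurs,

$$|J_\tau\xi|\ge\max\{\tau\delta,\,1-C\tau\}\|\xi\|\ge\theta\|\xi\|.$$

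**Step 3: the frame.** Let $P_\tau=J_\tau(J_\tau^TJ_\tau)^{-1}J_\tau^T$. Following [16, §II.4.2], solve

$$\partial_\tau Z_\tau=[\partial_\tau P_\tau,P_\tau]Z_\tau,\qquad Z_0=I.$$

Then $Z_\tau$ is orthogonal and $P_\tau Z_\tau=Z_\tau P_0$. Choose a linear isometry $S_0:\mathfrak g\to\mathbb R^N$ with $S_0^TJ_0=0$, and put $S=Z_1S_0$. This gives (4).

The coefficient of the differential equation and its first two derivatives in $g$ are bounded by $C\theta^{-k}$. The transition matrices are orthogonal, so variation of constants gives bounds of the same form for $S$. ∎

### B. Proof of Proposition II.6

In this proof, $O(v)$ denotes a quantity bounded by $C\theta^{-k}v$, uniformly for $\varepsilon\le1$. A number is chosen *small* if it equals $C^{-1}\theta^k$ for suitable $C$ and $k$.

Let $E=z-T(g,b)$, and first take $\nu=0$. By (4), $\mathcal AS=-J$, so

$$f=J\xi+\varepsilon^{-1}\mathcal AE+\varepsilon[DS(\xi_{\rm m}-\beta)]\beta,\qquad\tfrac d{dt}T=J\xi+\varepsilon[DS\,\xi]b.$$

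Here $\beta=\operatorname{sat}(b+\varepsilon^{-1}S^TE)$ is bounded, and $\|\beta-b\|\le C|E|/\varepsilon$. Hence the last terms of the two expressions differ by $O(|E|)$.

We have $|z-\iota(g)|\le|E|+B_b$, and $\iota,J,S,DS$ are Lipschitz. Replacing $(g,\xi_{\rm m})$ by $(y,u)$ therefore changes $f$ by $O(\varepsilon^{-1}\nu(1+|E|))$ when $\nu\le1$. Thus

$$\dot E=\varepsilon^{-1}\mathcal A(g)E+O(|E|)+O\big(\varepsilon^{-1}\nu(1+|E|)\big).$$

Put $E_1=\Pi E$ and $E_2=S^TE$. Let $C_J$ bound the operator norm of $J$, let $\alpha=1/(1+2C_J^2)$, and define

$$V=|E|^2+2\alpha\langle E_1,JE_2\rangle,\qquad\text{so that}\quad\tfrac12|E|^2\le V\le\tfrac32|E|^2.$$

For frozen $g$, the equation $E'=\mathcal AE$ reads $E_1'=-JE_2-E_1$ and $E_2'=J^TE_1$. Along it,

$$
\begin{aligned}
V'&=-2|E_1|^2+2\alpha\big(\|J^TE_1\|^2-|JE_2|^2-\langle E_1,JE_2\rangle\big)\\
&\le-|E_1|^2-\alpha|JE_2|^2\le-\alpha\theta^2|E|^2.
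\end{aligned}
$$

The motion of $g$ contributes $O(|E|^2)$ to $\dot V$. Therefore

$$\dot V\le-\alpha\theta^2\varepsilon^{-1}|E|^2+O(|E|^2)+O\big(\varepsilon^{-1}\nu(|E|+|E|^2)\big).$$

Choose $\varepsilon$ and the bound on $\nu$ small. Young's inequality then gives $\dot V\le-2aV+O(\nu^2)$, which proves forward completeness and (U1).

For (U2), take $x,x'$ with $\rho(g,g')\le R$, and let $\rho_0$ be small. If $\rho(g,g')\le\rho_0$, write $g'=ge^\zeta$ with $\rho(g,g')\le\|\zeta\|\le2\rho(g,g')$. Then

$$T(x')-T(x)=J\zeta+\varepsilon S(b'-b)+O(\|\zeta\|^2+\varepsilon\|\zeta\|).$$

The first two terms are orthogonal. For small $\rho_0$ and $\varepsilon$, the norm is therefore at least $\frac14\theta\|\zeta\|+\frac12\varepsilon\|b'-b\|$.

If $\rho(g,g')\ge\rho_0$, then by (3) the norm is at least $\theta\rho_0-2\varepsilon B_b$. This exceeds $\theta\rho_0/2$ when $\varepsilon$ is small. In both cases,

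$$|T(x)-T(x')|\ge C^{-1}\theta^k\min\{1,\operatorname{dist}(x,x')\}.$$

Since $G$ is complete, $T(\Omega\times\mathcal B)$ is closed, and nearest points exist. Finally, $|T(h(z))-T(x)|\le2|z-T(x)|$, which gives (U2). ∎

### C. Proof of Theorem II.3

If $G$ has polynomial growth, case 1 of Lemma II.5 and Proposition II.6 give a uniform observer of order $\max\{Q,2d\}+1$. It remains to prove the lower bounds.

Let an observer have constant $\kappa$ on $\Omega$, and take $x,x'\in\Omega\times\mathcal B$. The constant signals $y=g'$, $u=b'$, $w=0$ are exact for the plant at rest at $x'$. By (U1), $z\equiv T(x')$ is then a solution. The same signals are readings of the plant at rest at $x$, with $\nu=\operatorname{dist}(x,x')$. Letting $t\to\infty$ in (U1) gives

$$|T(x)-T(x')|\le\kappa\operatorname{dist}(x,x')\quad\text{if }\operatorname{dist}(x,x')\le1/\kappa. \tag{10}$$

When $\Omega=G$, subdividing geodesics shows that $T$ is $\kappa$-Lipschitz. By (U2), $h(T(x'))=x'$, and applying (U2) again with $z=T(x')$ gives

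$$|T(x)-T(x')|\ge\kappa^{-1}\min\{1,\operatorname{dist}(x,x')\}. \tag{11}$$

For a uniform observer, $T$ is thus continuous and injective on $G\times\mathcal B$. Invariance of domain yields $N\ge2d$.

If $\Omega\supset B(I,r)$, a maximal $1$-separated subset of $B(I,r)$ has at least $\mu(r)/\mu(1)$ points. By (10) and (11), $T(\cdot,0)$ maps it to a $1/\kappa$-separated subset of a ball of radius $\kappa r$. Therefore

$$\mu(r)/\mu(1)\le(1+2\kappa^2r)^N. \tag{12}$$

For a uniform observer this holds for all $r$, so $G$ has polynomial growth and $N\ge Q$.

We finish by excluding $N=Q$ when $Q>d$, which covers the case $Q\ge2d$. Three known results are used.

- A connected Lie group of polynomial growth and dimension $d$ is quasi-isometric to a simply connected nilpotent Lie group $\mathcal N$ of dimension at most $d$ [17], [18]. The two groups have the same degree of growth.
- The rescaled spaces $(\mathcal N,\rho/j)$ converge, in the pointed Gromov–Hausdorff sense, to a Carnot group $\mathcal C$ of the same dimension as $\mathcal N$ [19], [17].
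- A Lipschitz map $\mathcal C\to\mathbb R^N$ is differentiable almost everywhere, and its differential is a continuous homomorphism [20].

Suppose that $N=Q>d$, and let constants depend also on $\kappa$. Composing $T(\cdot,0)$ with a quasi-isometry gives a map $\Theta:\mathcal N\to\mathbb R^Q$ with

$$|\Theta(p)-\Theta(p')|\le C(1+\rho(p,p')),$$

which sends $C$-separated sets to $1/\kappa$-separated sets. Translate so that $\Theta$ vanishes at the identity. By the Arzelà–Ascoli argument, a subsequence of the maps $\Theta/j$ converges, uniformly on bounded sets of the rescaled spaces, to a Lipschitz map $\Theta_\infty:\mathcal C\to\mathbb R^Q$.

At a point of differentiability of $\Theta_\infty$, the image of the differential has dimension at most $d<Q$. Given $\eta>0$, some ball of radius $2s$ about that point is therefore mapped within $\eta s$ of an affine hyperplane.

For large $j$ in the subsequence, $\Theta$ then maps a ball of radius $js$ into the intersection of a ball of radius $Cjs$ with a slab of half-width $2\eta js$. The ball in $\mathcal N$ contains a $C$-separated set of at least $C^{-1}(js)^Q$ points. The intersection contains at most $C\eta(js)^Q$ points that are $1/\kappa$-separated. The constants do not depend on $\eta$, $s$ or $j$, so a small $\eta$ gives a contradiction. ∎

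### D. Proof of Theorem II.4

For $r\ge1$, (12) gives $\kappa^2\ge(\mu(r)/\mu(1))^{1/N}/(3r)$. Since $\mu$ grows exponentially, the lower bound follows once the factor $r$ is absorbed by halving the exponent.

For the upper bound, apply case 2 of Lemma II.5 with $R=2r$. Proposition II.6 gives an observer on $B(I,r)$ with $\kappa\le C\theta^{-k}\le Ce^{2kcr/N}$. ∎
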